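\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\Sav}{\mathrm{Sav}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\IV}{\mathcal{I}_V}

\title{Bandits with Biased Offline Data:\\ A Short Proof of the Tight Regret Bounds for MIN-UCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit learner often starts with samples that were collected under somewhat different conditions. Cheung and Lyu proved that, given a bound on the bias of these samples, their policy MIN-UCB has tight instance-dependent and instance-independent regret. We give a shorter proof, for the same policy and under the same assumptions, with explicit constants. Both upper bounds come from two inequalities that hold at the last pull of an arm. Adding the two gives the instance-dependent bound. Padding the pull counts gives the instance-independent bound in one line, without an integer program or an exchange argument. The matching worst-case lower bound comes from a single construction, which moves one arm up or down. The same lemmas also give a tight worst-case rate when the bias bound varies across arms.
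\end{abstract}

\section{Introduction}

Historical data can spare a bandit learner much of its exploration, but they can also mislead it if the rewards have since changed. Cheung and Lyu \cite{CL,CLconf} study a learner who knows, for each arm, a bound on how far the mean has moved. Their policy MIN-UCB keeps two upper confidence bounds per arm, one with the historical data and one without, and acts on the smaller.

Their main result is that MIN-UCB is tight. It consists of two upper bounds and two lower bounds, Theorems 2--5 of \cite{CL}. This note proves all four from three textbook inequalities.

\subsection{Proof Intuitions and Main Contributions}

On a fixed instance, an arm with gap $\Delta$ costs the usual multiple of $(\log T)/\Delta$, less a saving due to its offline samples. In the worst case, with $K$ arms and bias at most $V_{\max}$, the regret over $T$ rounds is about
\[
\min\bigl\{\sqrt{KT},\ T(\tau_*^{-1/2}+V_{\max})\bigr\},
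\]
where $\tau_*$ is the value of a linear program in the offline sample sizes. Much of the original proof goes into finding which index eliminates an arm and which allocation of pulls is worst. This suggests a question.
\begin{center}
\emph{(Q) Can the bounds be proved without finding either?}
\end{center}
They can, and the worst-case lower bound simplifies as well.

\textbf{Adding Two Inequalities.} The instance-dependent upper bound is proved in \cite{CL} through three cases, according to the bias and the number of offline samples. But when the confidence bounds hold, an arm is pulled only if \emph{both} of its indices reach the best mean. The two resulting inequalities hold together, and their sum is Theorem~\ref{thm:du}.

\textbf{Padding the Pull Counts.} For the instance-independent upper bound, \cite{CL} sum the confidence radii over time and maximize the sum by an integer program. They then determine the solution of the linear program, compare the two programs by an exchange argument, and round. We instead add the allocation from the linear program to the actual pull counts. This raises the total to at most $2T$ and gives every arm at least $\tau_*$ samples. The single line \eqref{eq:pad} replaces all those steps (Theorem~\ref{thm:iu}).

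\textbf{Moving One Arm in Both Directions.} For the instance-independent lower bound, \cite{CL} plant a best arm and treat three cases, each with its own pair of instances. The first case splits again, because the least observed arm may be the planted one. We plant no arm. Starting from identical arms, we move a poorly observed one up or down, and the policy fails in one of the two directions (Theorem~\ref{thm:il}).

\textbf{Generalization to Arm-Dependent Bias Bounds.} The worst-case lower bound in \cite{CL} requires a common bias bound for all arms. Our lemmas give a closed-form rate without that restriction (Theorem~\ref{thm:gen}). The four main bounds do not rely on this extension.

The instance-dependent lower bound (Theorem~\ref{thm:dl}) already has a short proof. We follow \cite{CL} there, with a direct Gaussian computation in place of their general chain rule. Two statements in \cite{CL} differ from what their proofs establish, one by an omitted initialization cost and one by a misprinted coefficient. We prove the corrected forms, and Appendix~\ref{app} explains why the corrections are needed.

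\subsection{Related Works}

\textbf{Bandits with Offline Data.} The model, the policy, the saving term and the quantity $\tau_*$ are due to Cheung and Lyu \cite{CL,CLconf}. For unbiased data, Shivaswamy and Joachims \cite{SJ} gave an instance-dependent upper bound. Sentenac, Lee and Szepesv\'ari \cite{SLS} gave the closest alternative worst-case analysis, also for unbiased data. They express the rate as a maximum over subsets of arms and note that it agrees with the linear program up to constants. Our proof covers bias and needs neither the subsets nor that comparison. With bias, Prevost, Mathieu and Maillard \cite{PMM} obtain the sharp asymptotic constant for Gaussian rewards. They use a different policy, whose index adds an online and an offline divergence, and the same two terms are added in our proof of Theorem~\ref{thm:du}. Extensions to combinatorial and linear bandits appear in \cite{Hyb,ZWLCK}.

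\textbf{Proof Techniques.} Examining the last pull of an arm is a standard way to analyze the UCB policy of \cite{ACF}; see \cite[Chapter 1]{Sli}. Comparison with identical arms through Pinsker's inequality goes back to \cite{ACFS}. Placing one arm just above or just below another is a familiar two-point construction; see, for example, \cite{BPR}. Our contribution is the padding step, together with the observation that these devices remove the case analyses described above.

\subsection{Notation}

We write $z_+=\max\{z,0\}$, and a product with a factor $0$ is always read as $0$. We use the following facts, found in \cite[Chapters 5 and 14]{LS}. Here $\mathbb P,\mathbb Q$ are probability measures on a common space.
\begin{itemize}
\item \emph{SubGaussian tail.} If $Z$ is a sum of $k\ge1$ independent centered $1$-subGaussian variables and $\ell>0$, then $\Pr(|Z|>\sqrt{2k\ell})\le 2e^{-\ell}$.
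\item \emph{Pinsker.} If $0\le Y\le1$, then $|\E_{\mathbb P}Y-\E_{\mathbb Q}Y|\le\sqrt{\KL(\mathbb P,\mathbb Q)/2}$.
\item \emph{Bretagnolle--Huber.} For every event $E$, $\mathbb P(E)+\mathbb Q(E^c)\ge\frac12e^{-\KL(\mathbb P,\mathbb Q)}$.
\end{itemize}

\section{Model: Bandits with Biased Offline Data}

There are $K\ge2$ arms. Before play, the learner receives $m_a\ge0$ samples $X_1(a),\dots,X_{m_a}(a)$ from the offline distribution of each arm $a$, which has mean $\mu_a^{\off}$. The number $m_a$ is written $T_{\mathrm S}(a)$ in \cite{CL}. In round $t=1,\dots,T$, the learner pulls an arm $A_t$ and receives a fresh draw $R_t$ from its online distribution, which has mean $\mu_{A_t}$. All draws are independent and $1$-subGaussian about their means, and the means are arbitrary real numbers. A policy chooses $A_t$, possibly at random, using the offline data and the earlier rounds.

The sizes $m_a$ are arbitrary but fixed, so an \emph{instance} $P$ is a choice of the $2K$ distributions. It is \emph{Gaussian} if they are all Gaussian with variance one. Let
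\[
\mu_*=\max_a\mu_a,\qquad \Delta_a=\mu_*-\mu_a,\qquad \Delta_{\max}=\max_a\Delta_a,\qquad \Reg=\sum_{t=1}^T\Delta_{A_t}.
\]
Let $N_t(a)$ count the pulls of $a$ before round $t$, and let $x_a(P)=\E_P[N_{T+1}(a)]$.

\subsection{Auxiliary Input: The Bias Bound $V$}

The learner is given $V\in[0,\infty]^K$, with largest entry $V_{\max}$. Let $\IV$ be the set of instances with $|\mu_a^{\off}-\mu_a|\le V_a$ for all $a$. In terms of the \emph{discrepancy}
\[
\omega_a=V_a+\mu^{\off}_a-\mu_a,
\]
this condition reads $0\le\omega_a\le2V_a$. For $\Delta_a>0$ and $\epsilon\ge0$, the \emph{saving} is
\[
\Sav_\epsilon(a)=m_a\Delta_a\Bigl(1-\frac{\omega_a}{(1+\epsilon)\Delta_a}\Bigr)_+^2 .
\]

\section{MIN-UCB: A Short Proof of Tightness}

Fix $\delta\in(0,1]$. As in \cite{CL}, take $\delta_t=\delta/(2Kt^2)$, and put
\[
L_t=\log(2t/\delta_t)=\log(4Kt^3/\delta),\qquad L=L_T .
\]
MIN-UCB first pulls each arm once. In a round $t>K$, let $\hat R_t(a)$ and $\hat X(a)$ be the online and offline sample means of arm $a$. For $s\in\{0,m_a\}$, define
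\begin{equation}\label{eq:index}
U_t(a,s)=\frac{N_t(a)\hat R_t(a)+s\,(\hat X(a)+V_a)}{N_t(a)+s}+\sqrt{\frac{2L_t}{N_t(a)+s}} .
\end{equation}
These are the indices $\mathrm{UCB}_t(a)$ and $\mathrm{UCB}^{\mathrm S}_t(a)$ of \cite{CL}. The policy pulls an arm that maximizes $\min\{U_t(a,0),U_t(a,m_a)\}$.

Run it on an instance in $\IV$, with the successive online rewards of each arm drawn in advance. Let $Z(a,n,s)$ be the sum of the first $n$ online rewards and the first $s$ offline samples of arm $a$, each centered at its own mean. Call a round $t\in\{K+1,\dots,T\}$ \emph{good} if
\[
|Z(a,n,s)|\le\sqrt{2(n+s)L_t}\qquad\text{for all $a$, all $1\le n\le t$ and $s\in\{0,m_a\}$},
\]
and \emph{bad} otherwise. By the subGaussian tail and a union bound, round $t$ is bad with probability at most $4Kt\,e^{-L_t}=\delta/t^2$. Let $B$ be the number of bad rounds, and let $n_a$ be the number of good rounds in which $a$ is pulled. Then $\sum_an_a\le T$, and
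\begin{equation}\label{eq:split}
\Reg\le\sum_a(1+n_a)\Delta_a+B\Delta_{\max},\qquad \E B\le\sum_{t>K}\frac{\delta}{t^2}\le\frac\delta K .
\end{equation}

\begin{lemma}\label{lem:last}
If $n_a\ge1$, then
\[
\Delta_a\le\sqrt{\frac{8L}{n_a}}\qquad\text{and}\qquad \Delta_a\le\omega_a+\sqrt{\frac{8L}{n_a+m_a}} .
\]
\end{lemma}

\begin{proof}
With $N=N_t(a)$, the first term of \eqref{eq:index} equals $\mu_a+(s\omega_a+Z(a,N,s))/(N+s)$. Since $\omega_a\ge0$, in a good round every arm satisfies
\[
\mu_a\le U_t(a,s)\le\mu_a+\frac{s\,\omega_a}{N+s}+\sqrt{\frac{8L}{N+s}}\qquad(s\in\{0,m_a\}).
\]
By the left inequality, both indices of an optimal arm are at least $\mu_*$. Hence so are both indices of the pulled arm. In the last good round in which $a$ is pulled, $N\ge n_a$, counting the initial pull. The right inequality in that round, with $s=0$ and with $s=m_a$, gives the two claims.
\end{proof}

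\subsection{Instance-Dependent Regret Bounds}

\begin{theorem}[Theorem 2 of \cite{CL}]\label{thm:du}
On every instance in $\IV$, MIN-UCB with $\delta=1$ satisfies
\[
\E[\Reg]\le\frac{\Delta_{\max}}K+\sum_{a:\Delta_a>0}\max\Bigl\{\frac{24\log(4KT^3)}{\Delta_a}-\Sav_0(a),\ \Delta_a\Bigr\}.
\]
\end{theorem}

This implies the explicit bound in \cite[Appendix B.2]{CL}, which has $\pi^2/6$ in place of $1/K$ and $32\log(4KT^4)$ in place of $24\log(4KT^3)$.

\begin{proof}
Let $\Delta_a>0$. If $n_a\ge1$, Lemma~\ref{lem:last} gives
\[
(1+n_a)\Delta_a^2\le2n_a\Delta_a^2\le16L,\qquad \Delta_a\Sav_0(a)=m_a(\Delta_a-\omega_a)_+^2\le8L .
\]
Adding these and dividing by $\Delta_a$ yields $(1+n_a)\Delta_a\le24L/\Delta_a-\Sav_0(a)$. If $n_a=0$, the left side is $\Delta_a$. Now take expectations in \eqref{eq:split}.
\end{proof}

For the lower bounds, fix any policy. We write $\KL(P,Q)$ for the divergence between the laws of the whole history, offline data included, under instances $P$ and $Q$.

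\begin{lemma}\label{lem:kl}
Let $P$ be Gaussian, and obtain the Gaussian instance $Q$ by adding $d\in\mathbb R$ to $\mu_a$ and $h\in\mathbb R$ to $\mu_a^{\off}$ for one arm $a$. Then $2\KL(P,Q)=x_a(P)\,d^2+m_ah^2$.
\end{lemma}

\begin{proof}
The factors due to the policy and to the other arms cancel in the likelihood ratio. Its logarithm is therefore
\[
\sum_{t=1}^T\mathbf 1\{A_t=a\}\Bigl(\frac{d^2}2-d\,(R_t-\mu_a)\Bigr)+\sum_{i=1}^{m_a}\Bigl(\frac{h^2}2-h\,(X_i(a)-\mu_a^{\off})\Bigr).
\]
Under $P$ the centered terms have mean zero, because $A_t$ is chosen before $R_t$ is drawn.
\end{proof}

\begin{theorem}[Theorem 3 of \cite{CL}]\label{thm:dl}
Let $C>0$ and $p\in(0,1)$, and suppose a policy has $\E_Q[\Reg]\le CT^p$ for all $Q\in\IV$. For every Gaussian $P\in\IV$ and every $\epsilon\in(0,1]$,
\[
\E_P[\Reg]\ge\sum_{a:\Delta_a>0}\Bigl\{\frac{2}{(1+\epsilon)^2\Delta_a}\Bigl((1-p)\log T+\log\frac{\epsilon\Delta_a}{8C}\Bigr)-\Sav_\epsilon(a)\Bigr\}.
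\]
\end{theorem}

\begin{proof}
Fix $a$ with $\Delta_a>0$. Form $Q$ as in Lemma~\ref{lem:kl}, with $d=(1+\epsilon)\Delta_a$ and $h=(d-\omega_a)_+$. The new discrepancy is $\omega_a+h-d=(\omega_a-d)_+\in[0,2V_a]$, so $Q\in\IV$. A pull of $a$ costs at least $\epsilon\Delta_a$ under $P$, and a pull of any other arm costs at least $\epsilon\Delta_a$ under $Q$. The Bretagnolle--Huber inequality for the event $\{N_{T+1}(a)\ge T/2\}$ thus gives
\[
2CT^p\ge\E_P[\Reg]+\E_Q[\Reg]\ge\frac{\epsilon\Delta_aT}{4}\,e^{-\KL(P,Q)} .
\]
By Lemma~\ref{lem:kl},
\[
x_a(P)\,d^2+m_ah^2\ge2\log\frac{\epsilon\Delta_aT^{1-p}}{8C}.
\]
Multiply by $\Delta_a/d^2$, note that $m_ah^2\Delta_a/d^2=\Sav_\epsilon(a)$, and sum over $a$.
\end{proof}

\subsection{Instance-Independent Regret Bounds}

The linear program of \cite{CL} distributes $T$ further samples so as to maximize the smallest sample size. Its value is
\begin{equation}\label{eq:tau}
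\tau_*=\max\Bigl\{\min_a\,(m_a+y_a)\ :\ y\in\mathbb R_{\ge0}^K,\ \sum_ay_a=T\Bigr\}>0 .
\end{equation}
We use nothing about $\tau_*$ beyond this definition.

\begin{theorem}[Theorem 4 of \cite{CL}]\label{thm:iu}
On every instance in $\IV$, with probability at least $1-\delta/K$, MIN-UCB satisfies
\[
\Reg\le\sum_a\Delta_a+\min\Bigl\{\sqrt{8KTL},\ \ 2T\Bigl(\sqrt{\frac{8L}{\tau_*}}+V_{\max}\Bigr)\Bigr\}.
\]
\end{theorem}

The first sum is the cost of the initial pulls. When $K\le T$, we have $L=O(\log(T/\delta))$.

\begin{proof}
By \eqref{eq:split}, $\Pr(B\ge1)\le\delta/K$, so it suffices to bound $\sum_an_a\Delta_a$. All sums below run over the arms with $n_a\ge1$. The first inequality of Lemma~\ref{lem:last} and Cauchy--Schwarz give
\[
\sum_an_a\Delta_a\le\sqrt{8L}\sum_a\sqrt{n_a}\le\sqrt{8KTL}.
\]
The second inequality and $\omega_a\le2V_{\max}$ give
\[
\sum_an_a\Delta_a\le2V_{\max}T+\sqrt{8L}\sum_a\frac{n_a}{\sqrt{n_a+m_a}} .
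\]
Let $y$ attain \eqref{eq:tau}. The function $z\mapsto z/\sqrt{z+m_a}$ is increasing for $z>0$, so padding $n_a$ by $y_a$ gives
\begin{equation}\label{eq:pad}
\sum_a\frac{n_a}{\sqrt{n_a+m_a}}\le\sum_a\frac{n_a+y_a}{\sqrt{n_a+y_a+m_a}}\le\sum_a\frac{n_a+y_a}{\sqrt{\tau_*}}\le\frac{2T}{\sqrt{\tau_*}} .
\end{equation}
This proves the second bound.
\end{proof}

\begin{theorem}[Theorem 5 of \cite{CL}]\label{thm:il}
Suppose $V_a=V_{\max}$ for all $a$. For every policy there is a Gaussian $P\in\IV$ with
\[
\E_P[\Reg]\ge\frac1{12}\min\Bigl\{\sqrt{KT},\ \ T\Bigl(\frac1{\sqrt{\tau_*}}+V_{\max}\Bigr)\Bigr\}.
\]
\end{theorem}

Let $P^0$ be the Gaussian instance whose $2K$ means are all zero, and write $x_a=x_a(P^0)$, so that $\sum_ax_a=T$. The theorem follows from the next lemma, which holds for every $V$.

\begin{lemma}\label{lem:sign}
If $d>0$ and some arm $a$ satisfies
\begin{equation}\label{eq:hidden}
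x_ad^2+m_a(d-V_a)_+^2\le\tfrac14,
\end{equation}
then $\E_P[\Reg]\ge dT/4$ for some Gaussian $P\in\IV$.
\end{lemma}

\begin{proof}
Obtain $P^\pm$ from $P^0$ by setting $\mu_a=\pm d$ and $\mu_a^{\off}=\pm(d-V_a)_+$. Both instances lie in $\IV$. Lemma~\ref{lem:kl} gives $\KL(P^0,P^\pm)\le1/8$. Pinsker's inequality for $N_{T+1}(a)/T$ then gives $|x_a(P^\pm)-x_a|\le T/4$. Under $P^+$ each pull of another arm costs $d$, and under $P^-$ each pull of $a$ costs $d$. The two expected regrets therefore sum to
\[
d\,\bigl(T-x_a(P^+)\bigr)+d\,x_a(P^-)\ge dT/2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:il}]
It suffices to verify \eqref{eq:hidden} for $d=\frac13\min\{\sqrt{K/T},\ \tau_*^{-1/2}+V_{\max}\}$. If $d\le V_{\max}$, the offline term vanishes, and an arm with $x_a\le T/K$ has $x_ad^2\le1/9$. Otherwise $3d\le\tau_*^{-1/2}+d$, so $\tau_*d^2\le1/4$. Taking $y=x$ in \eqref{eq:tau} shows that some arm has $x_a+m_a\le\tau_*$, and this arm satisfies \eqref{eq:hidden}.
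\end{proof}

\section{Generalization to Arm-Dependent Bias Bounds}

A single unreliable arm makes $V_{\max}$ large, and Theorem~\ref{thm:iu} then shows no gain from the other arms' data. To recover that gain, let $u_a=V_a+m_a^{-1/2}\in(0,\infty]$ measure the uncertainty about arm $a$ before play. Label the arms so that $u_1\ge\dots\ge u_K$, and put
\[
\Gamma=\max_{1\le k\le K}\min\bigl\{\sqrt{kT},\ Tu_k\bigr\}.
\]

\begin{theorem}\label{thm:gen}
Let $V\in[0,\infty]^K$. On every instance in $\IV$, with probability at least $1-\delta/K$, MIN-UCB satisfies $\Reg\le\sum_a\Delta_a+2\sqrt{8L}\,\Gamma$. Every policy has $\E_P[\Reg]\ge\Gamma/12$ for some Gaussian $P\in\IV$.
\end{theorem}

For example, suppose $V_1=\infty$, while every other arm has $V_a=0$ and $m_a\ge T$. Then $\Gamma=\sqrt T$, whereas the rate in Theorem~\ref{thm:iu} is $\sqrt{KT}$.

\begin{proof}
For the upper bound, we again bound $\sum_an_a\Delta_a$. Let $1,\dots,k$ be the arms with $Tu_a>\Gamma$, where possibly $k=0$. The definition of $\Gamma$ forces $\sqrt{kT}\le\Gamma$. By Lemma~\ref{lem:last} and Cauchy--Schwarz, these arms contribute at most $\sqrt{8LkT}\le\sqrt{8L}\,\Gamma$. Since $8L\ge4$, any other arm with $n_a\ge1$ has
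\[
\Delta_a\le2V_a+\sqrt{8L/m_a}\le\sqrt{8L}\,u_a\le\sqrt{8L}\,\Gamma/T .
\]
So the other arms together also contribute at most $\sqrt{8L}\,\Gamma$.

For the lower bound, let $k$ attain the maximum in $\Gamma$, and put $d=\Gamma/(3T)$. Some arm $a\le k$ has $x_a\le T/k$. Since $d\le\frac13\sqrt{k/T}$ and $d\le u_k/3\le u_a/3$, both terms on the left of \eqref{eq:hidden} are at most $1/9$. Lemma~\ref{lem:sign} applies.
\end{proof}

\section{Conclusion and Remarks}

The tightness of MIN-UCB follows from two inequalities at the last good pull of each arm and from a shift of one arm's means. The linear program never has to be solved: the upper bound uses that some allocation reaches $\tau_*$, and the lower bound uses that none exceeds it.

We have not reproved the impossibility result or the combinatorial extensions of \cite{CL}. The padding step does apply to analyses that sum confidence radii over time. Indeed $\sum_{j=1}^{n}(j+m)^{-1/2}\le2n/\sqrt{n+m}$ for $n\ge1$, so \eqref{eq:pad} gives $\sum_a\sum_{j=1}^{n_a}(j+m_a)^{-1/2}\le4T/\sqrt{\tau_*}$ whenever $\sum_an_a\le T$.

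\appendix
\section{Detailed Comparison with the Statements in \cite{CL}}\label{app}

\textbf{The Initial Pulls.} Theorem 4 of \cite{CL} displays no additive term, while its proof (Appendix C.2 there) carries $K\Delta_{\max}$. Our Theorem~\ref{thm:iu} has the smaller term $\sum_a\Delta_a$. On a fixed instance, this constant is absorbed by the $O(\cdot)$ as $T\to\infty$. It cannot be dropped from a bound that is uniform over instances, because MIN-UCB pays exactly $\sum_a\Delta_a$ in its first $K$ rounds and the gaps are unbounded.

\textbf{The Constant Term in the Lower Bound.} Theorem 3 of \cite{CL} displays the term
\[
\frac{c}{(1+\epsilon)^2\Delta_a}\log\frac{\epsilon\Delta_a}{8C}
\]
with $c=1/2$. Its proof (Appendix D.2 there) gives $c=2$, as does our Theorem~\ref{thm:dl}. To see that $c=1/2$ is a misprint, take two arms with gap $1/T$, fixed sample sizes and $\epsilon=1$. The lower bound with $c=1/2$ would be $\frac{3-4p}{8}\,T\log T-O(T)$. This tends to infinity for $p<3/4$, yet no policy has regret above $1$ on that instance.

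\end{document}
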